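# THE EUCLIDEAN COST OF RIEMANNIAN SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A change of metric can make a training loss globally smooth, but the resulting guarantees concern the Riemannian gradient. We determine when Riemannian gradient descent also makes the Euclidean gradient small. For a slowly varying metric, this happens on every smooth objective that is bounded below if and only if the metric, divided by its largest eigenvalue, is complete. The same normalized metric bounds the iteration count from both sides. For a conformal metric recently proposed for two-layer networks the count is $\Theta(\varepsilon^{-4})$. For its warped product counterpart it is $\exp(\Theta(1/\varepsilon))$, and each further layer of warping adds one exponential. A slowdown of this kind already occurs for a fixed network with one hidden neuron.

## 1 INTRODUCTION

The usual goal of a first-order method on a non-convex function $f:\mathbb R^n\to\mathbb R$ is an $\varepsilon$-stationary point, meaning one where the Euclidean gradient satisfies $|\nabla f(x)|\le\varepsilon$. Classical bounds for this task need a bounded Hessian, which neural network losses lack. Anonymous (2026) restores the bound by changing the geometry. Let $p$ and $q$ be the output and hidden parameters of a two-layer classifier, and write $\langle p\rangle=\sqrt{1+|p|^2}$. If the activation and its first two derivatives are bounded, the loss has a bounded Riemannian Hessian in each of the metrics

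$$g^{\rm c}=\langle p\rangle^2\big(|dp|^2+|dq|^2\big),\qquad g^{\rm w}=|dp|^2+\langle p\rangle^2|dq|^2. \tag{1}$$

The Riemannian gradient then obeys the same convergence rate in both geometries. That work cautions that passing to the Euclidean gradient requires additional hypotheses, for instance bounded iterates or a metric uniformly equivalent to the Euclidean one.

This leaves a question about the metric itself: for which metrics does Riemannian descent find $\varepsilon$-stationary points anyway, and how long does it take? We show that the answer is governed by $\hat g=g/\lambda_{\max}(g)$, and that it separates the two metrics in (1).

**Contributions.** We prove the following.

- Riemannian gradient descent finds $\varepsilon$-stationary points of every smooth objective that is bounded below exactly when $\hat g$ is complete. The worst-case time is controlled from both sides by the size of $g$ on $\hat g$-balls of radius proportional to $1/\varepsilon$ (Corollary 5.3).
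- This time is polynomial for $g^{\rm c}$, exponential for $g^{\rm w}$, and infinite for any higher power of the warping function. For the warped metric of a depth-$\ell$ network it is a tower of $\ell-1$ exponentials (Theorems 6.1 and 6.2).
- On one fixed erf network, and from an open set of initial points, warped descent has Euclidean gradient of exact order $(\log k)^{-5/2}$ at step $k$ (Theorem 7.1).

We also show that completeness of $\hat g$ suffices for SGD, and that a small penalty restores polynomial rates in all of our examples.

## 2 BACKGROUND

We write a smooth metric on $\mathbb R^n$ as $g_x(u,v)=u^TG(x)v$, with distance $d$ and exponential map $\operatorname{Exp}$. The symbol $\|\cdot\|_x$ denotes the $g$-norm of vectors, covectors and bilinear forms at $x$. The symbols $|\cdot|$, $\nabla$ and $D^2$ are Euclidean, while $\operatorname{grad}f=G^{-1}\nabla f$ and $\operatorname{Hess}f$ are Riemannian.

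Fix a starting point $x_0$. Let $\mathcal F(L,\Delta)$ be the set of $C^2$ functions with $\|\operatorname{Hess}f\|\le L$ everywhere and $f(x_0)-\inf f\le\Delta$. Riemannian gradient descent is

$$x_{k+1}=\operatorname{Exp}_{x_k}\big(-\eta_k\operatorname{grad}f(x_k)\big). \tag{2}$$

When $\eta_k\le1/L$, Taylor's theorem along the geodesic gives

$$\Delta_k:=f(x_k)-f(x_{k+1})\ge\tfrac12\eta_k\|\operatorname{grad}f(x_k)\|^2. \tag{3}$$

**Definition 2.1.** Let $0<\kappa\le1$. A step rule is **admissible** if $\eta_k\in[\kappa/L,1/L]$ is determined by $x_0,\dots,x_k$ and the gradients at $x_0,\dots,x_{k-1}$. The **hitting time** of $f$ is the first $k$ with $|\nabla f(x_k)|\le\varepsilon$. Its supremum over $\mathcal F(L,\Delta)$ is denoted $T(\varepsilon)$.

We fix an admissible rule throughout. Constant steps are one example. Another is the Adagrad-Norm method of Anonymous (2026) with exact gradients, where $\eta_k=\eta/c_k$, $c_0=1$ and $c_{k+1}^2=c_k^2+\|\operatorname{grad}f(x_k)\|^2$. For $\eta\le1/L$, inequality (3) gives $c_{k+1}-c_k\le\Delta_k/\eta$. On $\mathcal F(L,\Delta)$ the method therefore coincides with an admissible rule having $\kappa=\eta L/(1+\Delta/\eta)$. Our lower bounds also cover larger $\eta$, on replacing $L$ by $1/\eta$.

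## 3 RELATED WORK

**Comparing stationarity measures.** The closest work is Zhang (2024), who shows that the stationarity measures used for Bregman methods can understate the Euclidean gradient by an unbounded factor. Under a local bound on the conditioning of the kernel, he obtains Euclidean guarantees involving the kernel Hessian on a Euclidean ball, and these are tight for polynomial kernels. The metric $g^{\rm w}$ has unbounded condition number, and we find that a Euclidean ball no longer describes its behavior. Ma & Huang (2026) transfer stationarity between conformal metrics by bounding the conformal factor. Polynomial Euclidean rates under polynomial Hessian growth are due to Zhang & Hong (2020). Mu & Klabjan (2026) prove an $O(\varepsilon^{-2\ell})$ bound for Euclidean descent on depth-$\ell$ networks. We recover these exponents for comparison and do not claim them as new.

**Variable metrics and lower bounds.** Zoutendijk's theorem gives a sufficient condition for convergence in terms of angles along the computed iterates (Nocedal & Wright, 2006, Theorem 3.2). Diouane et al. (2024) obtain exponential complexity for trust-region methods whose model Hessians grow with the iteration counter. Our criterion concerns a fixed metric, can be checked before running the algorithm, and is also necessary. The lower bound borrows two standard devices: prescribing iterates and then interpolating (Cartis et al., 2010), and Whitney-type partitions of unity for slowly varying metrics (Hörmander, 1983, §1.4).

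## 4 METRIC CLASSES

**Definition 4.1.** Let $M\ge1$. A metric $g$, together with a smooth function $\lambda$, is **$M$-regular** if $I\preceq G\preceq\lambda I$, $\lambda\le2\lambda_{\max}(G)$, and for all $x,u,v$,

$$|v^T(DG(x)[u])v|\le M\|u\|_x\|v\|_x^2,\qquad |d\log\lambda(x)[u]|\le M\|u\|_x. \tag{4}$$

The function $\lambda$ is a smooth substitute for the top eigenvalue and imposes no extra restriction. If $G\succeq I$ satisfies the first inequality in (4), then $\lambda=(\operatorname{tr}G^n)^{1/n}$ has the required properties. In our examples $\lambda=\lambda_{\max}(G)$. All metrics $g$ below are regular, and they are complete because $G\succeq I$.

**Definition 4.2.** The **normalized metric** is $\hat g=g/\lambda$. With $\hat d$ its distance, the **growth profile** of $g$ is

$$\Lambda(R)=\sup\{\lambda(x):\hat d(x_0,x)<R\}.$$

A **segment** is a curve $\gamma:[0,S)\to\mathbb R^n$, $S\le\infty$, that starts at $x_0$, has unit speed for $g$, and minimizes $\hat g$-length between any two of its points. Its $\hat g$-length and its **weight** are

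$$\operatorname{len}(\gamma)=\int_0^S\lambda(\gamma(s))^{-1/2}ds,\qquad W(\gamma)=\int_0^S\lambda(\gamma(s))^{1/2}ds.$$

**Proposition 4.3.** *If $\hat g$ is complete, then $\Lambda$ is finite, and for $R\ge1$,*
$$\sup\{W(\gamma):\operatorname{len}(\gamma)\le R\}\ge\sqrt{\Lambda(R)}/(eM).$$
*If $\hat g$ is incomplete, then some segment has finite $\hat g$-length and infinite weight, and $\Lambda(R)=\infty$ for large $R$.*

## 5 OPTIMIZATION ANALYSIS

**Theorem 5.1.** *For $\varepsilon\le L/M$,*
$$T(\varepsilon)\le\frac{2L\Delta}{\kappa\varepsilon^2}\,\Lambda\Big(\frac{4\Delta}{\varepsilon}\Big).$$

The reason is that $|\nabla f|>\varepsilon$ forces $\|\operatorname{grad}f\|>\varepsilon/\sqrt\lambda$. Each step then lowers $f$ by a multiple of $\varepsilon$ times its $\hat g$-length, which confines the iterates to a $\hat g$-ball. Our main theorem says that an objective can lead the iterates along any segment in a comparable ball.

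**Theorem 5.2.** *Let $K=K_0/\kappa^2$, where $K_0$ is a sufficiently large absolute constant. There is an $\varepsilon_0=\varepsilon_0(n,M,L,\Delta,\kappa)>0$ with the following property. For $\varepsilon\le\varepsilon_0$ and every segment $\gamma$ with $\operatorname{len}(\gamma)\le\Delta/(2K\varepsilon)$, some $C^\infty$ function $f\in\mathcal F(L,\Delta)$ with bounded Riemannian gradient has hitting time at least*
$$\frac{L\,W(\gamma)}{2K\varepsilon}-1.$$

The proof starts from a smoothed multiple of $-\hat d(x_0,\cdot)$, which pulls the iterates along $\gamma$. At each iterate we add a bump that tilts the gradient toward the top eigenvector of $G$. The tilt is small in the Riemannian norm, so the iterates stay near $\gamma$, yet it keeps the Euclidean gradient above $\varepsilon$.

Combining the two theorems with Proposition 4.3 answers our question.

**Corollary 5.3.** *The following are equivalent:*

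1. *$\hat g$ is complete.*
2. *$T(\varepsilon)<\infty$ for every $\varepsilon>0$.*
3. *$\inf_k|\nabla f(x_k)|=0$ for every $f\in\mathcal F(L,\Delta)$.*

*When they hold, for all small $\varepsilon$,*
$$\frac{L}{6KM\varepsilon}\sqrt{\Lambda\Big(\frac{\Delta}{2K\varepsilon}\Big)}-1\ \le\ T(\varepsilon)\ \le\ \frac{2L\Delta}{\kappa\varepsilon^2}\,\Lambda\Big(\frac{4\Delta}{\varepsilon}\Big). \tag{5}$$

Thus, among regular metrics, success depends only on the conformal class of $g$. The time is polynomially bounded exactly when $\Lambda$ is.

### 5.1 Stochastic and penalized variants

Completeness also suffices under the stochastic gradient assumptions of Anonymous (2026).

**Proposition 5.4.** *Let $\hat g$ be complete, $f\in\mathcal F(L,\Delta)$ and $\varepsilon\le\min\{L,\Delta\}$. Let $x_{k+1}=\operatorname{Exp}_{x_k}(-\eta v_k)$, where $v_k$ is conditionally unbiased for $\operatorname{grad}f(x_k)$ and $\|v_k\|^2\le A$. There is a $C=C(n,M)$ such that, if*
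$$N\ge576\,L\Delta A\,\varepsilon^{-4}\Lambda(C\Delta/\varepsilon)^2,\qquad\eta=\sqrt{\Delta/(LAN)},$$
*then $\min_{k<N}|\nabla f(x_k)|\le\varepsilon$ with probability at least $1/2$.*

The perturbation behind Ekeland's variational principle (Ekeland, 1974) replaces the $\hat g$-ball by a Euclidean one, whether or not $\hat g$ is complete.

**Proposition 5.5.** *Let $f\in\mathcal F(L,\Delta)$ and $\varepsilon\le L/(2M)$. Apply (2) with step $1/(2L)$ to $f_\varepsilon(x)=f(x)+\frac\varepsilon2(\langle x-x_0\rangle-1)$. An $\varepsilon$-stationary point of $f$ is reached within*
$$16L\Delta\varepsilon^{-2}\max\{\lambda(x):|x-x_0|\le1+2\Delta/\varepsilon\}$$
*steps.*

## 6 CONFORMAL AND WARPED METRICS

In this section $x_0=0$, and $\varepsilon\to0$ with the other parameters fixed.

**Theorem 6.1.** *For $g^{\rm c}$, $T(\varepsilon)=\Theta(L\Delta^3\varepsilon^{-4})$. For the warped product $|dp|^2+\langle p\rangle^{2\alpha}|dq|^2$,*
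$$T(\varepsilon)=\begin{cases}\Theta\big(\varepsilon^{-2/(1-\alpha)}\big),&0\le\alpha<1,\\ \exp\big(\Theta(\Delta/\varepsilon)\big),&\alpha=1,\\ \infty,&\alpha>1.\end{cases}$$

The metric $g^{\rm w}$ lies exactly at the threshold. Since $g^{\rm w}\preceq g^{\rm c}$, a small warped gradient is the stronger certificate at any given point. The warped method is nevertheless exponentially slower in the worst case, because its iterates can travel much farther.

For a network with $\ell\ge2$ affine layers, let $p_1,\dots,p_\ell$ be the parameter blocks, numbered from the output. Warping each layer by those above it gives

$$g^{(\ell)}=\sum_{j=1}^{\ell}h_j^2\,|dp_j|^2,\qquad h_j=\prod_{i<j}\langle p_i\rangle, \tag{6}$$

so that $g^{(2)}=g^{\rm w}$. We write $\exp_m$ for the $m$-fold iterated exponential.

**Theorem 6.2.** *If $\sigma$ is $C^2$ and $\sigma,\sigma',\sigma''$ are bounded, the empirical cross-entropy loss of a depth-$\ell$ network with activation $\sigma$ has bounded gradient and Hessian in $g^{(\ell)}$. For this metric,*
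$$T(\varepsilon)=\exp_{\ell-1}\big(\Theta(\Delta/\varepsilon)\big).$$

In the same metric, the penalized method of Proposition 5.5 needs only $O(\varepsilon^{-2\ell})$ steps.

## 7 A NETWORK WITH ONE HIDDEN NEURON

The preceding lower bounds use objectives built for a given $\varepsilon$. The two metrics in (1) are also separated by a single instance of the training problem they were designed for.

**Theorem 7.1.** *Consider a two-class network with scalar input, one hidden erf neuron, biases in both layers and the cross-entropy loss. There are a finite dataset with inputs in $\{0,1,2,3\}$ and a constant $c>0$ such that the following holds. For every constant step $\eta\in(0,1]$, there is a nonempty open set of initial points from which (2) in the metric $g^{\rm w}$ satisfies*
$$|\nabla f(x_k)|=(c+o(1))(\log k)^{-5/2}.$$
*The hitting time is $\exp\big((1+o(1))(c/\varepsilon)^{2/5}\big)$.*

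This loss has a bounded Hessian in $g^{\rm c}$ (Anonymous, 2026, Theorem 5.3). By Theorem 5.1, conformal descent with an admissible rule needs only $O(\varepsilon^{-4})$ steps from the same points.

The data favor an exponential feature, which erf approximates increasingly well in its tail. The hidden bias $b$ is therefore pushed outward, and the output weight must grow like $be^{b^2}$ to compensate. This holds $b$ to order $\sqrt{\log k}$, while the derivative in $b$ remains of order $b^{-5}$. Our initial points have large output weights, and we make no claim about standard random initializations.

## 8 CONCLUSION

Smoothness in $g$ controls the Riemannian gradient, while the geometry of $g/\lambda_{\max}(g)$ controls the Euclidean one. The second can be examined when a metric is designed, and it distinguishes metrics with identical Riemannian rates. We leave open whether actual deep network losses attain the tower in Theorem 6.2, and whether the lower bounds extend to vanishing step sizes.

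# APPENDIX

## A PROOFS FOR SECTION 4

**Lemma A.1.** *An $M$-regular metric has the following properties.*

(a) *$G(y)\preceq e^{Md(x,y)}G(x)$ and $\lambda(y)\le e^{Md(x,y)}\lambda(x)$.*

(b) *If either of $d(x,y)$ and $\|y-x\|_x$ is at most $1/M$, the other is at most twice as large.*

(c) *$\|\operatorname{Hess}f-D^2f\|\le2M\|df\|$.*

(d) *If $\gamma$ is a unit-speed $g$-geodesic or a segment, and $|t-s|\le1/M$, then*
$$\|\gamma'(t)-\gamma'(s)\|_{\gamma(s)}\le5M|t-s|,\qquad\|\gamma(t)-\gamma(s)-(t-s)\gamma'(s)\|_{\gamma(s)}\le3M(t-s)^2.$$

(e) *If $\gamma$ is a segment and $d(\gamma(s),\gamma(t))\le1/(3M)$, then $|t-s|\le3\,d(\gamma(s),\gamma(t))$.*

*Proof.* (a) Integrate (4) along a minimizing geodesic.

(b) If $d(x,y)\le1/M$, integrate the velocity of that geodesic and use (a). Conversely, $\phi(t)=\|y-x\|_{x+t(y-x)}$ satisfies $|\phi'|\le M\phi^2/2$. Hence $\phi(0)\le1/M$ implies $\phi\le2\phi(0)$ on $[0,1]$.

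(c) The Christoffel symbols obey $2g(\Gamma(v,v),w)=2w^T(DG[v])v-v^T(DG[w])v$, so $\|\Gamma(v,v)\|\le\frac32M\|v\|^2$. Now use $\operatorname{Hess}f[v,v]=D^2f[v,v]-df(\Gamma(v,v))$.

(d) A segment is a reparametrized $\hat g$-geodesic. By the formula for a conformal change of connection, its covariant $g$-acceleration is the normal component of $-\frac12\operatorname{grad}\log\lambda$, which has norm at most $M/2$. In both cases, therefore, $\|\gamma''\|_\gamma\le2M$. Integrate, using (a).

(e) By (a) and minimality, $\sqrt{\lambda(\gamma(s))}\,\hat d(\gamma(s),\gamma(t))$ is at least $e^{-1/2}\min\{|t-s|,1/M\}$ and at most $e^{1/2}d(\gamma(s),\gamma(t))$. □

*Proof of Proposition 4.3.* Suppose $\hat g$ is complete. By the Hopf–Rinow theorem its balls are relatively compact, so $\Lambda$ is finite, and each $y\ne x_0$ with $\hat d(x_0,y)<R$ is the endpoint of a segment. If that segment has $S\ge1/M$, its last piece of $g$-length $1/M$ has weight at least $\sqrt{\lambda(y)/e}/M$. Otherwise $\lambda(y)\le e\lambda(x_0)$. In that case cut any longer segment at $S=1/M$. The result has $\hat g$-length at most $1$ and weight at least $\sqrt{\lambda(y)}/(eM)$.

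Suppose $\hat g$ is incomplete, so that some $\hat d$-Cauchy sequence is unbounded in $\mathbb R^n$. By compactness of the ball $|x-x_0|\le j$, there is a $\hat g$-shortest curve $\gamma_j$ from $x_0$ to its boundary. These curves are segments of $g$-length at least $j$, and the Cauchy sequence bounds their $\hat g$-lengths uniformly. By Lemma A.1(d) and the Arzelà–Ascoli theorem, a subsequence converges locally in $C^1$ to a segment with $S=\infty$ and finite $\hat g$-length. Its weight is infinite because $\lambda\ge1$. Finiteness of its $\hat g$-length forces $\lambda$ to be unbounded along it. □

## B PROOFS FOR SECTION 5

Throughout, $u=\hat d(x_0,\cdot)$. We fix a smooth $\psi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$.

### B.1 Proof of Theorem 5.1

Suppose $|\nabla f(x_k)|>\varepsilon$ for all $k<N$. Let $s_k=\eta_k\|\operatorname{grad}f(x_k)\|$ be the $g$-length of step $k$. By (3),
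$$\Delta_k\ge\frac{\varepsilon s_k}{2\sqrt{\lambda(x_k)}},\qquad\Delta_k\ge\frac{Ls_k^2}2.$$
If $s_k\le1/M$, the step has $\hat g$-length at most $s_k\sqrt{e/\lambda(x_k)}\le2\sqrt e\,\Delta_k/\varepsilon$. Otherwise its $\hat g$-length is at most $s_k\le Ms_k^2\le2\Delta_k/\varepsilon$. Summing gives $u(x_k)<4\Delta/\varepsilon$ for $k\le N$. A second application of (3) yields
$$\Delta\ge\sum_{k<N}\Delta_k\ge\frac{N\kappa\varepsilon^2}{2L\,\Lambda(4\Delta/\varepsilon)}.\qquad\square$$

### B.2 Proof of Theorem 5.2

We first smooth $u$ while nearly preserving its derivative along a segment.

**Lemma B.1.** *For each $\delta\in(0,1)$ there is a $C_1=C_1(n,M,\delta)\ge1$ such that every segment $\gamma$ admits a smooth function $\rho$ with*
$$|\rho-u|\le1,\qquad\|d\rho\|\le C_1\lambda^{-1/2},\qquad\|D^2\rho\|,\ \|\operatorname{Hess}\rho\|\le C_1$$
*everywhere, and $\|\sqrt\lambda\operatorname{grad}\rho-\gamma'(s)\|\le\delta$ at each point $\gamma(s)$.*

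*Proof.* Let $r\le1/(100M)$. Constants $C$ in this proof depend only on $n$ and $M$. Take a maximal $r$-separated set $\{y_i\}$ for $d$, and put $\psi_i(x)=\psi(\|x-y_i\|_{y_i}/r)$. By Lemma A.1(b), $\sum_i\psi_i\ge1$, and $\operatorname{supp}\psi_i$ lies within distance $6r$ of $y_i$.

The points $y_i$ within distance $6r$ of a given $x$ are $r/4$-separated in $\|\cdot\|_x$ and lie in a ball of radius $12r$ for that norm. There are thus at most $C$ of them. Consequently $\varphi_i=\psi_i/\sum_j\psi_j$ satisfies $\|d\varphi_i\|\le C/r$ and $\|D^2\varphi_i\|\le C/r^2$.

If $\operatorname{supp}\psi_i$ misses $\gamma$, let $P_i$ be the constant $u(y_i)$. Otherwise choose $\gamma(t_i)\in\operatorname{supp}\psi_i$ and set
$$P_i(x)=u(\gamma(t_i))+\lambda(\gamma(t_i))^{-1/2}\,g_{\gamma(t_i)}\big(\gamma'(t_i),\,x-\gamma(t_i)\big).$$
Since $u$ is $1$-Lipschitz for $\hat d$, on $\operatorname{supp}\psi_i$ we have $|P_i-u|\le Cr\lambda^{-1/2}$ and $\|dP_i\|\le C\lambda^{-1/2}$.

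Let $\rho=\sum_i\varphi_iP_i$. Because $\sum_i\varphi_i=1$,
$$d\rho=\sum_i\big[\varphi_i\,dP_i+(P_i-u)\,d\varphi_i\big], \tag{7}$$
$$D^2\rho=\sum_i\big[d\varphi_i\otimes dP_i+dP_i\otimes d\varphi_i+(P_i-u)D^2\varphi_i\big].$$
Hence $|\rho-u|\le Cr$, $\|d\rho\|\le C\lambda^{-1/2}$ and $\|D^2\rho\|\le C/r$. Lemma A.1(c) then bounds the Hessian.

Finally, suppose $x=\gamma(s)\in\operatorname{supp}\psi_i$. Lemma A.1(e) gives $|s-t_i|\le36r$, and minimality gives $u(x)-u(\gamma(t_i))=\int_{t_i}^s\lambda(\gamma(t))^{-1/2}dt$. By parts (a) and (d), at $x$,
$$|P_i-u|\le Cr^2\lambda^{-1/2},\qquad\|dP_i-\lambda^{-1/2}g_x(\gamma'(s),\cdot)\|\le Cr\lambda^{-1/2}.$$
By (7), $\|\sqrt\lambda\operatorname{grad}\rho-\gamma'(s)\|\le Cr$. Choose $r$ so that $Cr\le\delta$. □

*Proof of Theorem 5.2.* Dividing $f,\Delta,\varepsilon$ by $L$, we may assume $L=1$. Take $K_0\ge100$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\varepsilon\to0$. They may depend on $n,M,\Delta,\kappa,K$, but not on $\gamma$ or $k$.

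*The base function.* Choose a smooth $\chi\ge-3\Delta/4$ with bounded first and second derivatives and with $\chi(t)=-t$ for $t\le5\Delta/8$. Take $\rho$ from Lemma B.1 with $\delta=1/K$, and set $F=\chi(K\varepsilon\rho)$. Then $|F(x_0)|$, $\|dF\|$ and $\|D^2F\|$ are $O(\varepsilon)$. On $\gamma$ we have $K\varepsilon\rho\le\Delta/2+K\varepsilon<5\Delta/8$, and therefore
$$\|\operatorname{grad}F+K\varepsilon\lambda^{-1/2}\gamma'\|\le\varepsilon\lambda^{-1/2}. \tag{8}$$

*The iterates.* We prescribe points $x_k$ and negative gradients $v_k$ recursively, starting with $s_0=0$. Write $z_k=\gamma(s_k)$ and $a_k=\varepsilon/\sqrt{\lambda(z_k)}\le\varepsilon$. The data already prescribed determine $\eta_k$. Put
$$s_{k+1}=s_k+\eta_kKa_k.$$
If $s_{k+1}\ge S$, stop and set $N=k$. If this never happens, set $N=\infty$. For $k<N$, let $e_k$ be a top eigenvector of $G(x_k)$ with $\|e_k\|_{x_k}=1$, and define
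$$v_k=\frac{z_{k+1}-x_k}{\eta_k}\pm2a_ke_k,\qquad x_{k+1}=\operatorname{Exp}_{x_k}(\eta_kv_k).$$
The sign is chosen to maximize $|G(x_k)v_k|$.

We claim that $\|x_k-z_k\|_{z_k}\le3a_k$. This holds at $k=0$. If it holds at $k$, then $x_k,z_k,x_{k+1},z_{k+1}$ are within distance $O(\varepsilon)$ of each other. The values of $G$, and those of $\lambda$, at these points thus agree up to factors $1+o(1)$. Lemma A.1(d) gives
$$\|v_k-Ka_k\gamma'(s_k)\|\le(3/\kappa+2+o(1))\,a_k \tag{9}$$
and $\|x_{k+1}-z_{k+1}\|\le(2+o(1))a_k\le3a_{k+1}$. This proves the claim. By the choice of sign and the triangle inequality,
$$|G(x_k)v_k|\ge2a_k\sqrt{\lambda_{\max}(G(x_k))}\ge(\sqrt2-o(1))\,\varepsilon>\varepsilon. \tag{10}$$

*Interpolation.* For $k<N$ define the covector $\xi_k=-g_{x_k}(v_k,\cdot)-dF(x_k)$. We have $\|dF(x_k)-dF(z_k)\|=O(\varepsilon a_k)$, so (8) and (9) give $\|\xi_k\|\le7a_k/\kappa$. Set
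$$B_k(x)=\xi_k(x-x_k)\,\psi\big(\|x-x_k\|_{x_k}/r_k\big),\qquad r_k=\kappa Ka_k/40.$$
Then $dB_k(x_k)=\xi_k$, $|B_k|=O(\varepsilon^2)$ and $\|dB_k\|=O(\varepsilon)$. Differentiating in coordinates orthonormal for $g_{x_k}$ gives, with an absolute constant $C_0$,
$$\|D^2B_k\|\le C_0\|\xi_k\|/r_k\le280\,C_0/K_0.$$
We fix $K_0$ so that this is at most $1/2$.

The support of $B_k$ lies within distance $6r_k+6a_k$ of $z_k$. Since $\kappa K\ge100$, on this support
$$|u-u(z_k)|\le\kappa Ka_k^2/(4\varepsilon).$$
On the other hand, $u(z_{k+1})-u(z_k)\ge(1-o(1))\kappa Ka_k^2/\varepsilon$ and $a_{k+1}=(1+o(1))a_k$. The supports therefore have disjoint images under $u$, and so are disjoint. If $N=\infty$, boundedness of $u(z_k)$ forces $a_k\to0$. Then $\lambda(z_k)\to\infty$, so the supports form a locally finite family.

It follows that $f=F+\sum_{k<N}B_k$ is smooth, with
$$\|df\|=O(\varepsilon),\qquad\|\operatorname{Hess}f\|\le\tfrac12+o(1),\qquad f(x_0)-\inf f\le\tfrac34\Delta+o(1).$$
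Thus $f\in\mathcal F(1,\Delta)$. Since $\operatorname{grad}f(x_k)=-v_k$, the algorithm produces the prescribed iterates. By (10) its hitting time is at least $N$.

If $N<\infty$, the intervals $[s_k,s_{k+1})$ with $k\le N$ cover $[0,S)$, and each contributes at most $2K\varepsilon$ to $W(\gamma)$. Hence $N+1\ge W(\gamma)/(2K\varepsilon)$. □

### B.3 Proofs of Propositions 5.4 and 5.5

*Proof of Proposition 5.4.* Take $\rho$ from Lemma B.1, for any segment and $\delta=1/2$. Define
$$V=f-\inf f+\frac{\varepsilon}{2C_1}(\rho+1).$$
Then $V\ge\varepsilon u/(2C_1)$, $V(x_0)\le2\Delta$ and $\|\operatorname{Hess}V\|\le2L$. Wherever $|\nabla f|>\varepsilon$, we have $\|dV-df\|\le\frac12\|df\|$. At such an iterate,
$$\mathbb E[V(x_{k+1})\mid\text{past}]\le V(x_k)-\frac{\eta\varepsilon^2}{2\lambda(x_k)}+L\eta^2A.$$
Let $R=24C_1\Delta/\varepsilon$. Let $\tau$ be the first $k$ with $|\nabla f(x_k)|\le\varepsilon$, $u(x_k)\ge R$ or $k=N$. Summing over $k<\tau$ gives
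$$\mathbb EV(x_\tau)+\frac{\eta\varepsilon^2}{2\Lambda(R)}\,\mathbb E\tau\le3\Delta.$$
By Markov's inequality, $\mathbb P(u(x_\tau)\ge R)\le1/4$. With $C=24C_1$, we also get $\mathbb P(\tau=N)\le6\Delta\Lambda(R)/(\eta\varepsilon^2N)\le1/4$. Outside these two events, $\tau<N$ and $x_\tau$ is $\varepsilon$-stationary. □

*Proof of Proposition 5.5.* The first two Euclidean derivatives of $\langle x-x_0\rangle$ have norm at most $1$. By $G\succeq I$ and Lemma A.1(c), $\|\operatorname{Hess}f_\varepsilon\|\le L+3M\varepsilon/2\le2L$. Descent gives $f_\varepsilon(x_k)\le f(x_0)$, hence $|x_k-x_0|\le1+2\Delta/\varepsilon$. While $|\nabla f(x_k)|>\varepsilon$, we have $|\nabla f_\varepsilon(x_k)|>\varepsilon/2$, so the step lowers $f_\varepsilon$ by at least $\varepsilon^2/(16L\lambda(x_k))$. The total decrease is at most $\Delta$. □

## C PROOFS FOR SECTION 6

Since $|\nabla\log\langle p\rangle^2|\le1$, the three families of metrics are regular with $M=1$, $\max\{1,\alpha\}$ and $\sqrt\ell$, respectively.

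*Proof of Theorem 6.1.* For $g^{\rm c}$ the normalized metric is Euclidean and $\Lambda(R)=1+R^2$. A radial segment in $p$ of $\hat g$-length $R$ has weight $R+R^3/3$. Theorems 5.1 and 5.2 give the claim.

For the warped product, $\hat g=\langle p\rangle^{-2\alpha}|dp|^2+|dq|^2$. Hence $\hat d(0,(p,q))\ge\int_0^{|p|}\langle t\rangle^{-\alpha}dt$, with equality when $q=0$. Radial lines in $p$ are therefore segments, with weight $\int_0^{|p|}\langle t\rangle^\alpha dt$.

- If $\alpha<1$, then $\Lambda(R)=\Theta(R^{2\alpha/(1-\alpha)})$, and the radial segment of $\hat g$-length $R$ has weight $\Theta(R\Lambda(R))$. The two theorems match.
- If $\alpha=1$, then $\Lambda(R)=\cosh^2R$, and (5) applies.
- If $\alpha>1$, a whole radial ray has finite $\hat g$-length, so $\hat g$ is incomplete. □

*Proof of Theorem 6.2.* Write $p_j=(w_j,b_j)$. For an input $y_{\ell+1}$, let $u_j=w_jy_{j+1}+b_j$ and $y_j=\sigma(u_j)$, so that $u_1$ is the vector of logits. Let primes denote derivatives at $t=0$ along $x+tv$, where $\|v\|_x\le1$. Then $|p_j'|\le1/h_j$, and
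$$u_j'=w_j'y_{j+1}+w_jy_{j+1}'+b_j',\qquad u_j''=2w_j'y_{j+1}'+w_jy_{j+1}''.$$
The input is constant, all $y_j$ are bounded, and $|w_j|\le h_{j+1}/h_j$ for $j<\ell$. Downward induction shows that $u_j',u_j'',y_j',y_j''$ are $O(1/h_j)$. Cross entropy has bounded first and second derivatives in the logits, so $\|df\|$ and $\|D^2f\|$ are bounded. Lemma A.1(c) gives the first assertion.

The normalized metric is
$$\hat g=\sum_{j=1}^\ell\frac{|dp_j|^2}{\prod_{j\le i<\ell}\langle p_i\rangle^2}.$$
Set $Q_0=1$ and $Q_{m+1}=Q_m\cosh(RQ_m)$. We claim that $\prod_{\ell-m\le i<\ell}\langle p_i\rangle\le Q_m$ along every curve from $0$ of $\hat g$-length at most $R$. Given this for $m$, put $j=\ell-m-1$. The $\hat g$-speed is at least $|p_j'|/(\langle p_j\rangle Q_m)$, so $\operatorname{arcsinh}|p_j|\le RQ_m$. This is the claim for $m+1$.

Equality is attained by moving $p_{\ell-1},\dots,p_1$ radially in turn, each for $\hat g$-length $R$. Thus
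$$\Lambda(R)\le Q_{\ell-1}^2\le\Lambda(\ell R),$$
and $\hat g$ is complete by Proposition 4.3. For large $R$ we have $e^{R/2}\le Q_1\le e^R$, and for $m\ge1$ both $Q_{m+1}\ge e^{Q_m}$ and $Q_{m+1}^3\le e^{Q_m^3}$. Therefore $Q_{\ell-1}\ge\exp_{\ell-1}(R/2)$ and $Q_{\ell-1}^3\le\exp_{\ell-1}(3R)$. Substitute these bounds into (5). □

## D PROOF OF THEOREM 7.1

**Coordinates.** Let $q=(w,b)$ be the hidden weight and bias. Write the difference of the two output weights as $\beta-a$, and the difference of the two output biases as $\beta+a$. Then $a,\beta$ extend to orthonormal linear coordinates $p=(a,\beta,\nu)$ with $\nu\in\mathbb R^2$.

Suppose each input $j\in\{0,1,2,3\}$ occurs equally often, with a fraction $y_j$ of its labels in the first class. Then
$$f=\frac14\sum_{j=0}^3\big[\log(1+e^{m_j})-y_jm_j\big],\qquad m_j=2\beta+(a-\beta)\operatorname{erfc}(wj+b).$$
For $a,b>0$ put
$$e^\zeta=\frac{ae^{-b^2}}{\sqrt\pi\,b},\qquad\omega=-2bw,\qquad\theta=(\zeta,\omega),\qquad\delta=\frac1{4b^2}.$$
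Substituting $b-t/(2b)$ for the integration variable in erfc gives
$$m_j=2\beta+(1-\beta/a)\,e^\zeta\,\mathcal I(\omega j,\delta),\qquad\mathcal I(x,\delta)=\int_{-\infty}^xe^{t-\delta t^2}dt.$$
By dominated convergence $\mathcal I$ is smooth on $\delta\ge0$, and we extend it smoothly across $\delta=0$. It satisfies $\mathcal I(x,0)=e^x$ and $\partial_\delta\mathcal I(x,0)=-(x^2-2x+2)e^x$. Let $\Phi(\beta,\theta,\delta)$ be the loss with the factor $1-\beta/a$ omitted. Then, for a smooth $\Phi_1$,
$$f=\Phi(\beta,\theta,\delta)+a^{-1}\Phi_1(\beta,\theta,\delta,a^{-1}). \tag{11}$$

**The dataset.** Define $\theta^*$ by $e^\zeta=\omega=\log2$. At $(0,\theta^*,0)$ the predicted probabilities are $(\frac23,\frac45,\frac{16}{17},\frac{256}{257})$. For a small rational $t>0$, choose the rational frequencies
$$y=\Big(\frac23,\frac45,\frac{16}{17},\frac{256}{257}\Big)-t\,r,\qquad r=(4,-8,5,-1).$$
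The vector $r$ is orthogonal to the linearly independent vectors $(1)_j$, $(2^j)_j$ and $(j2^j)_j$, while $\sum_jr_jj^22^j=-8$. At $(0,\theta^*,0)$ it follows that
$$\nabla_{\beta,\theta}\Phi=0,\qquad\Phi_\delta=\mu:=2t(\log2)^3>0.$$
The Hessian in $(\beta,\theta)$ is a positive definite Gram matrix plus $O(t)$. Fix $t$ small enough that this Hessian is positive definite and $y\in(0,1)^4$.

Let $\beta^*(\theta,\delta)$ be the local solution of $\Phi_\beta=0$, and put $\Psi(\theta,\delta)=\Phi(\beta^*,\theta,\delta)$. At $(\theta^*,0)$ we have $\nabla_\theta\Psi=0$, $\Psi_\delta=\mu$ and $H:=\nabla_\theta^2\Psi\succ0$.

**The reduced gradient.** Let $Y=(\log a,w,b)$ and $F(Y)=\Psi(\theta,\delta)$. The Jacobian $J=\partial\theta/\partial Y$ and a vector spanning its kernel are
$$J=\begin{pmatrix}1&0&-2b-b^{-1}\\0&-2b&\omega/b\end{pmatrix},\qquad\mathbf n=\Big(2b+b^{-1},\ \frac{\omega}{2b^2},\ 1\Big).$$
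Here $\Sigma:=JJ^T=4b^2I+O(1)$ and $\nabla\delta=(0,0,-1/(2b^3))$. Define
$$E(\theta,b)=J\nabla F=\Sigma\,\nabla_\theta\Psi+\Psi_\delta\,J\nabla\delta. \tag{12}$$
Splitting $\nabla F$ along $\mathbf n$ and its orthogonal complement gives
$$\nabla F=-\frac{\Psi_\delta}{2b^3|\mathbf n|^2}\,\mathbf n+J^T\Sigma^{-1}E. \tag{13}$$

Fix $r_0>0$ so that $\Psi(\cdot,0)$ is defined and strongly convex on $|\theta-\theta^*|\le2r_0$. For large $b_0$, let $U$ be the open set
$$b>b_0,\quad|\theta-\theta^*|<r_0,\quad|E|<b^{-5},\quad|\beta-\beta^*|<b^{-12},\quad|\nu|+b^{-1}<1.$$
The map $\Sigma^{-1}E=\nabla_\theta\Psi+O(b^{-4})$ is smooth in $(\theta,1/b)$ near $(\theta^*,0)$. By the implicit function theorem it has a zero near $\theta^*$ for every large $b$. Since $(\theta,b,\beta,\nu)$ are coordinates on $\{a,b>0\}$, the set $U$ is nonempty.

All estimates below are uniform on $U$, with constants that may depend on $t$ and $\eta$ but not on $b_0$. We have $a=\Theta(be^{b^2})$, so $1/a$ is smaller than any fixed power of $1/b$. By (12), $\nabla_\theta\Psi=O(b^{-4})$, and hence $\theta-\theta^*=O(b^{-2})$. Equation (13) and differentiation of (12) now yield
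$$\nabla F=-\frac{\mu}{8b^5}(2b,0,1)+O(b^{-6}),\qquad\partial_\theta E=4b^2H+O(1),\qquad\partial_bE=O(b^{-1}). \tag{14}$$
From (11), $|J|=O(b)$ and the bound on $\beta-\beta^*$,
$$\nabla_Yf=\nabla F+O(b^{-11}),\qquad\partial_\beta f=\Phi_\beta+O(1/a)=O(b^{-12}). \tag{15}$$

**One geodesic step.** The geodesics of $g^{\rm w}$ satisfy $p''=|q'|^2p$ and $\langle p\rangle^2q'=\text{const}$ (O'Neill, 1983, Ch. 7, Prop. 38). Let $\tau=\eta/a^2$. A step from $U$ has $g$-length $O(1)$, so along it $\langle p\rangle=a+O(1)$ and $|q'|=O(\tau)$. Marking new values by $+$,
$$p^+=p-\eta\nabla_pf+O(\tau/a),\qquad q^+=q-\tau(1+O(1/a))\nabla_qf.$$
Since $\partial_af=a^{-1}\partial_{\log a}f$ and $\nabla_\nu f=0$, (15) gives
$$Y^+=Y-\tau\nabla F+O(\tau b^{-11}),\qquad\beta^+=\beta-\eta\Phi_\beta+O(1/a),\qquad\nu^+=\nu+O(\tau/a). \tag{16}$$

**Invariance of $U$.** The second derivatives of $\theta$ and $E$ in $Y$ grow at most polynomially in $b$. Their quadratic Taylor remainders over one step are therefore $O(\tau b^{-10})$. From (14) and (16),
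$$b^+=b+\frac{\mu\tau}{8b^5}\big(1+O(b^{-1})\big),\qquad\theta^+=\theta-\tau E+O(\tau b^{-10}), \tag{17}$$
$$E^+=\big(I-\tau(4b^2H+O(1))\big)E+O(\tau b^{-6}).$$
For $b_0$ large, each condition defining $U$ is preserved:

- We have $b^+>b$ and $|\theta^+-\theta^*|=O(b^{-2})<r_0$.
- Since $H\succ0$, for some $c_1>0$ we have $|E^+|\le b^{-5}(1-c_1\tau b^2+O(\tau/b))<(b^+)^{-5}$.
- On the relevant neighborhood $0<c_2\le\Phi_{\beta\beta}\le1$, and $\beta^*$ changes by $O(\tau)$. The new value of $|\beta-\beta^*|$ is thus at most $(1-c_2\eta)b^{-12}+O(1/a)<(b^+)^{-12}$.
- The term $b^{-1}$ decreases by $\Theta(\tau b^{-7})$, which exceeds the change $O(\tau/a)$ in $|\nu|$.

**The rate.** Along a trajectory in $U$, (17) gives $b_{k+1}-b_k=\Theta(b_k^{-7}e^{-2b_k^2})$. Hence $b_k\to\infty$, and the increments of $b_k^6e^{2b_k^2}$ are bounded above and below by positive constants. It follows that $b_k^2=(\frac12+o(1))\log k$. By (14) and (15), the derivative in $b$ dominates the Euclidean gradient, so
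$$|\nabla f(x_k)|=\frac{\mu}{8b_k^5}\big(1+O(b_k^{-1})\big)=\Big(\frac\mu{\sqrt2}+o(1)\Big)(\log k)^{-5/2}.$$
The gradient never vanishes on $U$, so inverting this relation gives the stated hitting time with $c=\mu/\sqrt2$. □
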